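# Steering Diffusion Models with Finitely Many Crank–Nicolson Steps: Sharp Rates and a Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual preconditioned Crank–Nicolson steering (RpCN) samples a reward-tilted diffusion model by running a Metropolis chain inside each reverse step. Its known error bound assumes that these chains mix perfectly and that the reward is bounded on both sides. The bound is linear in the approximation errors, with constants of order $e^{3B}$, where $B$ is the range of the scaled reward. We first prove a KL bound for $M$ Metropolis updates per step that is quadratic in the errors, with amplification $1/Z\le e^B$, where $Z$ is the normalizing constant. We then remove the lower bound on the reward and find a threshold at pCN step size $\lambda=\sqrt3/2$. Above it, incomplete mixing adds $O(M^{-\kappa}/Z)$ to the squared Hellinger error, where

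$$\kappa=\frac{(1+\rho)(1-2\rho)^2}{1-\rho},\qquad \rho=\sqrt{1-\lambda^2}.$$

This holds for every measurable reward that is bounded above, in every dimension and for any number of diffusion steps. It is sharp up to one factor of $\log M$. At or below the threshold, the worst-case error does not tend to zero.

## 1 Introduction

Test-time steering uses a frozen diffusion model to sample the tilted distribution

$$\tilde p_0(x)=p_0(x)\,e^{\beta R(x)}/Z .$$

For this task Keller et al. [1] proposed RpCN, which reweights each Gaussian reverse transition by an estimated potential and samples the result with the pCN algorithm [2]. Let $\delta_t$ and $\eta_t$ be the $L^2$ errors of the score and the potential at step $t$, and let $B=\beta(R_{\max}-R_{\min})$. Their Theorem 4.1 bounds the KL error by

$$C_0\sum_t\delta_t^2+C_1\sum_t\eta_t+C_2\sum_t\delta_t, \tag{1}$$

with coefficients growing as fast as $e^{3B}$. The theorem assumes that every pCN chain is exactly stationary, so it does not say how many updates to run or which step size to use. It also needs $B<\infty$, which excludes hard constraints and the quadratic log-likelihoods of linear inverse problems.

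Other analyses of steering concern different samplers. The closest is that of Madhow et al. [3]. For exact local tilts of an exact model, they bound the squared total variation error by $e^{2B}/4$ times the sum of the squared errors of the log-potentials. Guarantees are also known for particle methods [4, 5]. Zhu et al. [6] correct whole paths by an outer Metropolis chain. Their bounds do not grow with the number of diffusion steps, but they require smooth potentials that are bounded away from zero.

For a single pCN chain, dimension-free spectral gaps are known when the negative log-likelihood has bounded oscillation [7, 8], satisfies local Lipschitz and acceptance conditions [9], or is quasiconvex and locally bounded [8]. Subgeometric rates under regularity conditions appear in [10], and high-dimensional examples of slow mixing from a cold start appear in [11]. A black-box reward composed with a neural network need not have any of the structure used in these upper bounds. We therefore ask:

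*How accurate is pCN steering after finitely many updates, if the reward is only known to be bounded above?*

### 1.1 Our Contribution

We normalize $R\le0$ and prove three results.

1. **Bounded rewards (Theorem 4.1).** We replace (1) by a bound that is quadratic in both errors, with amplification $1/Z\le e^B$, and we remove the stationarity assumption.
2. **Rewards unbounded below (Theorem 4.2).** For $\lambda>\sqrt3/2$ we prove a Hellinger bound with no dependence on $B$. Its mixing term $M^{-\kappa}/Z$ depends on neither the dimension nor the number of diffusion steps. The main ingredient is a convergence rate for pCN that holds for every bounded measurable likelihood (Proposition 4.3).
3. **Optimality (Theorem 4.4).** Neither the exponent $\kappa$ nor the threshold $\sqrt3/2$ can be improved.

To our knowledge, the threshold and the exponent are new even for a single pCN chain. The theorem of [1] describes one trajectory driven by locally tilted kernels, and so do ours. We do not analyze the replica exchanges that [1] adds in its implementation.

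## 2 Background

This section fixes notation and states the known results that we use. Throughout, $C$ and $c$ are positive absolute constants, and $C_\lambda$ and $c_\lambda$ depend only on $\lambda$. Their values may change from line to line.

### 2.1 Diffusion Models

As in [1], the reference path law $P$ starts from a Gaussian $x_T\in\mathbb R^d$ and has transitions

$$p(x_t\mid x_{t+1})=\mathcal N\big(\mu(x_{t+1},t+1),\,\tau_{t+1}^2I\big).$$

Its marginals are $p_t$. The learned law $P^\theta$ has the same initial law and covariances, with means $\mu_\theta$ satisfying $\mu_\theta(\cdot,t)-\mu(\cdot,t)=g_t\,(s_\theta(\cdot,t)-\nabla\log p_t)$. If $\mathbb E_{p_t}\|s_\theta-\nabla\log p_t\|^2\le\delta_t^2$, the KL chain rule gives

$$D_{\rm KL}(P\|P^\theta)\le\varepsilon^2:=\sum_{t=1}^T\frac{g_t^2\delta_t^2}{2\tau_t^2}. \tag{2}$$

We use the scores only through (2), so the means may be arbitrary measurable functions. We treat the initial draw as a transition from a dummy state $x_{T+1}$.

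### 2.2 Preconditioned Crank–Nicolson

Let $\gamma$ be a Gaussian measure, which we may take to be standard after an affine change of variables. Let $h\ge0$, $z=\gamma(h)>0$ and $\pi=h\gamma/z$. For $\lambda\in(0,1)$ and $\rho=\sqrt{1-\lambda^2}$, pCN proposes $y=\rho x+\lambda\xi$ with $\xi\sim\gamma$. It accepts with probability $\min\{1,h(y)/h(x)\}$, read as $1$ when $h(x)=0$. We write $U$ for the proposal kernel and $K$ for the Metropolis kernel.

**(F1)** $K$ is $\pi$-reversible, and its spectrum on $L^2(\pi)$ lies in $[0,1]$ ([12]; [8, Lemma 4]). If $\sup h\le e^B\inf h$, its spectral gap is at least $(1-\rho)e^{-B}$ [8, Theorem 1].

**(F2)** Let $f\ge0$, and take norms with respect to $\gamma$. If $1<a<b$ and $\rho^2\le\frac{a-1}{b-1}$, then $\|Uf\|_b\le\|f\|_a$ (Nelson [13]). If $b<a<1$ and $\rho^2\le\frac{1-a}{1-b}$, then $\|Uf\|_b\ge\|f\|_a$ (Borell [14]).

### 2.3 Hellinger Distance

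For finite measures put $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. For probability measures, ${\rm TV}^2\le H^2\le\min\{2,D_{\rm KL}\}$.

**(F3)** If $Q$ and $Q'$ are generated sequentially by history-dependent kernels $Q_i$ and $Q_i'$, then $H^2(Q,Q')\le7\,\mathbb E_Q\sum_iH^2(Q_i,Q_i')$ ([15, Lemma D.2]; see also [16]).

**(F4)** If $Q$ and $Q'$ have total masses $m,m'>0$, then $(\sqrt m-\sqrt{m'})^2\le H^2(Q,Q')$ and $H^2(Q/m,Q'/m')\le4H^2(Q,Q')/m$. Both follow from the triangle inequality in $L^2$.

## 3 RpCN with Finitely Many Updates

### 3.1 Intermediate Potentials

Adding a constant to $R$ does not change the target, so we take $R_{\max}=0$. Put $w=e^{\beta R}\in[0,1]$, allowing $R=-\infty$, and assume $Z=\mathbb E_Pw(x_0)>0$. The target path law is $\tilde P=w(x_0)P/Z$. The potentials of the learned model are

$$h_t^\theta(x_t)=\mathbb E_{P^\theta}[w(x_0)\mid x_t],\qquad h^\theta_{T+1}=Z^\theta:=\mathbb E_{P^\theta}w(x_0).$$

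They form a martingale under $P^\theta$ as $t$ decreases. Tilting each learned transition by $h_t^\theta$ produces the law $\check P=w(x_0)P^\theta/Z^\theta$.

The sampler uses approximations $\bar h_t:\mathbb R^d\to[0,1]$, such as $w$ evaluated at the Tweedie estimate. We measure their errors by

$$\eta_t^2=\mathbb E_{p_t}\big(\bar h_t-h_t^\theta\big)^2,\qquad \zeta_t^2=\mathbb E_{p_t}\Big(\sqrt{\bar h_t}-\sqrt{h_t^\theta}\Big)^2 .$$

The first quantity is the one used in [1]. We always have $\zeta_t^2\le\eta_t$. If both potentials are at least $e^{-B}$, then $\zeta_t^2\le e^B\eta_t^2/4$.

### 3.2 The Sampler

We study Algorithm 1 of [1] with a single replica at tilt $\beta$. For $t=T,\dots,0$:

1. Draw $x_t$ from $\gamma_t=p^\theta(\cdot\mid x_{t+1})$.
2. Apply $M\ge1$ pCN updates to $x_t$, with reference measure $\gamma_t$ and potential $\bar h_t$.

Let $\hat\pi_t$ be the resulting conditional law of $x_t$, let $\hat P$ be the path law, and let $\hat p_0$ be the output law. We also write

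$$\pi_t\propto\bar h_t\gamma_t,\qquad\check\pi_t\propto h^\theta_t\gamma_t,$$

where either is set to $\gamma_t$ if its normalizer vanishes. The notation $M=\infty$ means $\hat\pi_t=\pi_t$, which is the idealization assumed in [1].

## 4 Theoretical Analysis

We begin under the boundedness hypothesis of [1] and then remove it. All proofs are in Appendix A.

**Theorem 4.1.** *Suppose that $w$ and all $\bar h_t$ take values in $[e^{-B},1]$. Let $\hat\eta_t=e^{B}\eta_t$ and*

$$\mathcal E=\frac1Z\Big(39\,\varepsilon^2+4\sum_{t=0}^T\hat\eta_t^2\Big),\qquad\vartheta=\exp\big(2B-\lambda^2e^{-B}M\big).$$

*If $M=\infty$, then $D_{\rm KL}(\tilde p_0\|\hat p_0)\le\mathcal E$. For every $M\ge1$ and $\lambda\in(0,1)$,*

$$D_{\rm KL}(\tilde p_0\|\hat p_0)\le(2+24\vartheta)\,\mathcal E+12\,\vartheta\log(1/Z).$$

In this notation the potential term of (1) is $\big(e^B+e^{2B}\frac{e^B-1}{B}\big)\sum_t\hat\eta_t$. Since $\hat\eta_t\le e^B-1$, the quantity $\mathcal E$ never exceeds an absolute multiple of (1). It has no first-order terms, and its exponential factor is at most $e^B$.

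The number of updates required by Theorem 4.1 grows with $B$, even when $Z$ is of constant order. Our main result shows that large steps remove this dependence.

**Theorem 4.2.** *Let $w,\bar h_0,\dots,\bar h_T$ be arbitrary measurable functions into $[0,1]$, with $Z>0$. Let $\sqrt3/2<\lambda<1$ and $\kappa=(1+\rho)(1-2\rho)^2/(1-\rho)$. Then, for all $d$, $T$ and $M$,*

$$H^2(\tilde p_0,\hat p_0)\le\frac CZ\Big(\varepsilon^2+\sum_{t=0}^T\zeta_t^2\Big)+\frac{C_\lambda}{Z\,M^{\kappa}}. \tag{3}$$

*For $M=\infty$, the bound holds without the last term.*

Thus $M=C_\lambda(Z\alpha)^{-1/\kappa}$ updates per step keep the total mixing error below $\alpha$, however fine the time discretization is. The proof rests on the following statement about one chain.

**Proposition 4.3.** *Let $\sqrt3/2<\lambda<1$. For every measurable $h:\mathbb R^d\to[0,1]$ with $z=\gamma(h)>0$,*

$$H^2(\pi,\gamma K^M)\le\frac{C_\lambda\,z^{-1/\kappa}}{M}\,H^2(\pi,\gamma).$$

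The factor $H^2(\pi,\gamma)$ is what removes the dependence on $T$. The mixing error at a step is proportional to the strength of the tilt at that step, and a martingale argument bounds the weighted sum of these strengths.

For the converse, let $W_\lambda(M,Z_0)$ be the supremum of $H^2(\tilde p_0,\hat p_0)$ over all Gaussian chains $P=P^\theta$ with measurable means and all bounded rewards $R\le0$ with $Z\ge Z_0$. The potentials are exact, $\bar h_t=h_t^\theta$, so the only error comes from mixing.

**Theorem 4.4.** *Let $M\ge1$ and $0<Z_0\le1/2$.*

*(a) If $\sqrt3/2<\lambda<1$, then*

$$c_\lambda\min\Big\{1,\frac{M^{-\kappa}}{Z_0\log(2M)}\Big\}\le W_\lambda(M,Z_0)\le C_\lambda\min\Big\{1,\frac{M^{-\kappa}}{Z_0}\Big\}.$$

*(b) If $0<\lambda\le\sqrt3/2$, then $W_\lambda(M,Z_0)\ge c$.*

*Both lower bounds hold already with $d=2$ and $T=1$.*

The threshold can be seen in one dimension. Suppose that the reward is high on the far left, and very low but increasing on the right. From a distant point $x>0$, proposals are centered at $\rho x$. Moving further out requires a fluctuation of size $(1-\rho)x$, while reaching the high-reward region requires one larger than $\rho x$. If $\rho\ge1/2$, outward moves are more likely, and the chain runs away.

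**Remark 4.5.** The coefficient $1/Z$ of each of the first two terms in (3) is also optimal up to a constant (Appendix A.4).

**Remark 4.6.** The proof of Theorem 4.2 uses $P$ only through its marginals and the inequality $H^2(P,P^\theta)\le\varepsilon^2$. Hence $P$ may be the exact, non-Gaussian time reversal of the forward process, with $\varepsilon^2$ including the discretization and initialization errors.

## 5 Conclusion

The guarantee for pCN steering needs neither perfect mixing nor a lower bound on the reward, provided that $\lambda>\sqrt3/2$. In this range we determined the worst-case mixing error up to a logarithm. For smaller steps, no bound depending only on $Z$ and $M$ can tend to zero. These are worst-case statements about one sampler, and they do not rank it against other steering methods. Whether replica exchange changes the threshold remains open.

## A Technical Proofs

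In Theorems 4.1 and 4.2 we bound the divergence between path laws. The statements about $x_0$ then follow by data processing.

### A.1 Proof of Theorem 4.1

Following [1], we compare $\tilde P$ with the sampler through $\check P$. We use the Donsker–Varadhan inequality $\mathbb E_QF\le D_{\rm KL}(Q\|Q')+\log\mathbb E_{Q'}e^F$ to cancel the first-order terms. At a fixed step and a fixed $x_{t+1}$ we drop the index $t$, and we write $p$ and $\tilde p$ for the transitions of $P$ and $\tilde P$.

**Step 1: kernel error.** The measure $dP\log\frac{dP}{dP^\theta}-dP+dP^\theta$ is nonnegative and has total mass at most $\varepsilon^2$. Integrating $w\le1$ against it gives

$$Z\,D_{\rm KL}(\tilde P\|\check P)+\big(Z\log(Z/Z^\theta)-Z+Z^\theta\big)\le\varepsilon^2 .$$

The bracket is nonnegative, so $D_{\rm KL}(\tilde P\|\check P)\le\varepsilon^2/Z$. This estimate is already implicit in [1].

**Step 2: potential error.** Put $h=e^Bh_t^\theta\ge1$ and $\bar h=e^B\bar h_t\ge1$. Taking $F=\frac12\log(d\check\pi/d\pi)$ gives

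$$D_{\rm KL}(\tilde p\|\pi)\le3D_{\rm KL}(\tilde p\|\check\pi)+2\log\mathbb E_{\check\pi}(d\check\pi/d\pi)^{1/2}. \tag{4}$$

With $y=h/\bar h$, define

$$\phi=h^{3/2}\bar h^{-1/2}-\tfrac32h+\tfrac12\bar h=\bar h\,(\sqrt y-1)^2(\sqrt y+\tfrac12).$$

Since $\bar h\ge1$, we have $0\le\phi\le\min\{|h-\bar h|^2,|h-\bar h|^{3/2}\}$. With $v=\gamma(\bar h)/\gamma(h)$,

$$\mathbb E_{\check\pi}(d\check\pi/d\pi)^{1/2}=\sqrt v\,\Big(\frac32-\frac v2+\frac{\gamma(\phi)}{\gamma(h)}\Big)\le\Big(1+\frac23\gamma(\phi)\Big)^{3/2}.$$

The inequality follows by maximizing over $v$ and using $\gamma(h)\ge1$.

Let $L=d\gamma/dp$ and $k=D_{\rm KL}(p\|\gamma)$. The two Gaussians have equal covariance, so $\mathbb E_pL^4=e^{12k}$. We use the quadratic bound on $\phi$ where $L\le2$. Where $L>2$ we use Young's inequality $L|a|^{3/2}\le\frac14L^4+\frac34a^2$. This gives

$$L\phi\le2(h-\bar h)^2+\tfrac14L^4\mathbf 1_{L>2}\le2(h-\bar h)^2+\tfrac12(L^4-4L+3).$$

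Hence $\gamma(\phi)\le2\mathbb E_p(h-\bar h)^2+\frac12(e^{12k}-1)$. The last term of (4) is therefore at most

$$3\log\Big(e^{12k}+\tfrac43\mathbb E_p(h-\bar h)^2\Big)\le36k+4\mathbb E_p(h-\bar h)^2 .$$

Average (4) under $\tilde P\le P/Z$ and sum over $t$. By Step 1,

$$\sum_t\mathbb E_{\tilde P}D_{\rm KL}(\tilde p\|\pi_t)\le\mathcal E. \tag{5}$$

By the chain rule, this proves the case $M=\infty$.

**Step 3: mixing error.** Taking $F=\log(d\pi/d\hat\pi)$ gives

$$D_{\rm KL}(\tilde p\|\hat\pi)\le2D_{\rm KL}(\tilde p\|\pi)+\chi^2(\pi\|\hat\pi).$$

The density $v_0=d\gamma/d\pi$ lies in $[e^{-B},e^B]$, and hence so does $d\hat\pi/d\pi=K^Mv_0$. By (F1) and $2(1-\rho)\ge\lambda^2$,

$$\chi^2(\pi\|\hat\pi)\le e^B\|K^Mv_0-1\|_{L^2(\pi)}^2\le e^{B-\lambda^2e^{-B}M}\|v_0-1\|^2_{L^2(\pi)}\le4\vartheta H^2(\pi,\gamma).$$

The triangle inequality gives

$$H^2(\pi,\gamma)\le3\big[D_{\rm KL}(\tilde p\|\pi)+D_{\rm KL}(\tilde p\|p)+D_{\rm KL}(p\|\gamma)\big].$$

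Averaged under $\tilde P$ and summed over $t$, the three divergences are at most $\mathcal E$, $\log(1/Z)$ and $\varepsilon^2/Z\le\mathcal E$, respectively. Together with (5), this proves the theorem. $\square$

### A.2 Proof of Proposition 4.3

Here $0<\rho<1/2$. Put $\nu=1/\kappa>1$, $f=h/z$ and $\Delta=H^2(\pi,\gamma)=\int(\sqrt f-1)^2d\gamma$. We may assume $\Delta>0$.

We first bound exit times by combining the two inequalities in (F2). This is where the threshold and the exponent arise. We then pass from exit times to convergence. That passage adapts the filling-rule approach to mixing and hitting times [17, 18] (see also [19]) and Maz'ya's truncation argument [20].

**Lemma A.1 (exit times).** *There is $\Lambda=C_\lambda z^{-\nu}$ such that, for every set $D$ with $\pi(D)\le1/2$, the pCN chain $(X_j)$ satisfies*

$$\sum_{j\ge0}(\mathbb P_\gamma+\mathbb P_\pi)(X_0,\dots,X_j\in D)\le\Lambda\,\big(\pi(D)+\Delta\big).$$

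*Proof.* Set

$$r=1+\rho,\qquad r'=1+1/\rho,\qquad b=(1+\rho)(1-2\rho)\in(0,1).$$

The exponents $r$ and $r'$ are conjugate, and $\frac{r-1}{r'-1}=\rho^2=\frac{1-b}{1+r'}$. Therefore (F2) gives

$$\|Ug\|_{L^{r'}(\gamma)}\le\|g\|_{L^r(\gamma)},\qquad\int(Uk)^{-r'}d\gamma\le\gamma(k)^{-r'/b}\quad\text{for }0\le k\le1. \tag{6}$$

The second inequality also uses $k^b\ge k$.

Let $m=\min\{1,\pi(D)+\Delta\}$. By (F4), $\gamma(D)\le2m$. In the rest of this proof, $\|\cdot\|_s$ denotes the $L^s$ norm on $D$ for the measure $\gamma/m$. Since $m\le1$ and $r<r'$, the first inequality in (6) remains valid in these norms for $g$ supported on $D$.

**Step 1: the one-step exit probability.** Let $a(x)=K(x,D^c)$ for $x\in D$. A proposal $y$ is accepted with probability at least $h(y)$, so $a\ge U(h\mathbf 1_{D^c})>0$. We claim that

$$A:=\|1/a\|_{r'}\le C_\lambda z^{-1/b}. \tag{7}$$

If $m>1/12$, this follows from (6), because $\gamma(h\mathbf 1_{D^c})\ge z/2$.

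Suppose $m\le1/12$, and let $F=D\cup\{f<1/4\}$. Then $\gamma(F)\le2m+4\Delta\le6m\le1/2$ and $a\ge\frac z4U\mathbf 1_{F^c}$. Since $U\mathbf 1_{F^c}\le1$, (6) gives

$$\int_D(U\mathbf 1_{F^c})^{-r'}d\gamma\le\gamma(D)+\int\big[(U\mathbf 1_{F^c})^{-r'}-1\big]d\gamma\le2m+(1-6m)^{-r'/b}-1\le C_\lambda m .$$

So $A\le C_\lambda/z$, which implies (7).

**Step 2: the occupation density.** Start the chain from the measure $\gamma+\pi$ and kill it outside $D$. Let $u_j$ be the $\gamma$-density of the surviving mass at time $j$. Then $u_0=(1+f)\mathbf 1_D$ satisfies $\|u_0\|_1\le3$ and $u_0\le2/z$, so $\|u_0\|_{r'}\le3/z$.

The kernel $U$ is $\gamma$-reversible, and the rejection probability on $D$ is at most $1-a$. Hence, on $D$,

$$u_{j+1}\le Uu_j+(1-a)u_j .$$

Moreover, $\|au_j\|_1=\|u_j\|_1-\|u_{j+1}\|_1$. Fix $n$, and put $g=\sum_{j\le n}u_j$ and $v=ag$. Both functions are bounded. Summing the last two relations gives

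$$v\le u_0+Ug,\qquad\|v\|_1\le3. \tag{8}$$

**Step 3: closing the estimate.** Let $V=\|v\|_{r'}<\infty$ and $l=(1+\rho)/(1-\rho)$. The exponents satisfy

$$\frac1r=\frac1l+\frac1{r'},\qquad\frac1l=(1-2\rho)+\frac{2\rho}{r'},\qquad\frac1r=(1-\rho)+\frac\rho{r'}.$$

Hölder's inequality and interpolation between $L^1$ and $L^{r'}$ give

$$\|g\|_r\le A\|v\|_l\le3AV^{2\rho},\qquad\|g\|_1\le A\|v\|_r\le3AV^\rho .$$

By (8) and (6), $V\le3/z+3AV^{2\rho}$. Because $2\rho<1$, this implies

$$V\le\max\big\{6/z,\,(6A)^{1/(1-2\rho)}\big\}\le C_\lambda z^{-1/(b(1-2\rho))}.$$

Consequently

$$\|g\|_1\le C_\lambda z^{-\frac1b\left(1+\frac\rho{1-2\rho}\right)}=C_\lambda z^{-\nu}.$$

Multiply by $m$ and let $n\to\infty$. $\square$

For the rest of this subsection, norms and inner products are those of $L^2(\pi)$. The Dirichlet form is

$$\mathcal D(\psi)=\langle\psi,(I-K)\psi\rangle=\tfrac12\iint(\psi(x)-\psi(y))^2\,\pi(dx)K(x,dy).$$

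**Lemma A.2.** *Suppose $\pi(\varphi)=0$, $|\varphi|\le2$ and $\|\varphi\|^2\le60\Delta$. Then $\|K^M\varphi\|^2\le C\Lambda\Delta/M$.*

*Proof.* **Step 1: an $L^1$ inequality.** Let $\chi\ge0$ be bounded, and suppose that $D=\{\chi>0\}$ has $\pi(D)\le1/2$. Let $K_D=\mathbf 1_DK\mathbf 1_D$. For $0<s<1$, the Cauchy–Schwarz inequality gives

$$\pi(\chi)^2\le\langle\mathbf 1_D,(I-sK_D)^{-1}\mathbf 1_D\rangle\,\langle\chi,(I-sK_D)\chi\rangle .$$

Expand the inverse as a geometric series, apply Lemma A.1, and let $s\uparrow1$. We obtain

$$\pi(\chi)^2\le\Lambda\big(\pi(\chi>0)+\Delta\big)\mathcal D(\chi). \tag{9}$$

**Step 2: truncation.** We claim that every bounded $\psi$ satisfies

$$\langle\varphi,\psi\rangle^2\le C\Lambda\Delta\,\mathcal D(\psi). \tag{10}$$

Subtracting a median of $\psi$ changes neither side, and taking positive or negative parts does not increase $\mathcal D$. So we may assume that $\psi\ge0$ and $\pi(\psi>0)\le1/2$. If $\pi(\psi>0)\le\Delta$, then (10) follows from (9) and $|\varphi|\le2$.

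Otherwise, put $y_k=\pi(\psi>2^k)$ for $k\in\mathbb Z$, and let $n$ be the largest integer with $y_n>\Delta$. Define the slices $\psi_k=\min\{(\psi-2^k)_+,2^k\}$. Between any two points, their increments have a common sign and sum to the increment of $\psi$. Hence $\sum_k\mathcal D(\psi_k)\le\mathcal D(\psi)$. For $k\le n$, (9) gives

$$4^ky_{k+1}^2\le2\Lambda\,y_k\,\mathcal D(\psi_k).$$

With $\Sigma=\sum_{k\le n}4^ky_k<\infty$, the Cauchy–Schwarz inequality yields

$$\Sigma/4\le\sum_{k\le n}4^ky_{k+1}\le\big(2\Lambda\,\Sigma\,\mathcal D(\psi)\big)^{1/2}.$$

Thus $\|\min\{\psi,2^{n+1}\}\|^2\le3\Sigma\le96\Lambda\mathcal D(\psi)$. Since $\|\varphi\|^2\le60\Delta$, this part of $\psi$ obeys the required bound. The remainder $(\psi-2^{n+1})_+$ has support of mass at most $\Delta$, so the previous case applies to it. This proves (10).

**Step 3: decay.** By (F1), $\|K^j(I-K)\|\le1/(j+1)$ for all $j\ge0$. Apply (10) with $\psi=K^{2M}\varphi$:

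$$\|K^M\varphi\|^4\le C\Lambda\Delta\,\langle K^M\varphi,K^{2M}(I-K)K^M\varphi\rangle\le\frac{C\Lambda\Delta}{2M+1}\|K^M\varphi\|^2 .\qquad\square$$

*Proof of Proposition 4.3.* The initial law $\gamma$ need not have a bounded density with respect to $\pi$. We let its excess mass move until it fits below $2\pi$.

**Step 1: filling.** We define functions $\varphi_j\ge0$ on $\{h>0\}$, their partial sums $\Phi_j=\sum_{i\le j}\varphi_i$, and excess measures $e_j$. Set $\varphi_0\pi=\gamma\wedge2\pi$ and $e_0=\gamma-\varphi_0\pi$. For $j\ge1$, set

$$\varphi_j\pi=(e_{j-1}K)\wedge\big((2-\Phi_{j-1})\pi\big),\qquad e_j=e_{j-1}K-\varphi_j\pi .$$

Write $|e_j|$ for the total mass of $e_j$. Then $\Phi_j\le2$, the masses $|e_j|$ are nonincreasing, and $\pi(\Phi_j)+|e_j|=1$. In particular,

$$\|\Phi_n-\Phi_j\|^2\le2|e_j|\qquad(j\le n\le\infty). \tag{11}$$

We have $|e_0|\le\gamma(f<1/2)\le12\Delta$. Since $\varphi_0=\min\{1/f,2\}$, we also have

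$$\|\varphi_0-1\|^2\le(1+\sqrt2)^2\|f^{-1/2}-1\|^2\le6\Delta .$$

Combining these bounds with (11) gives $\|\Phi_n-1\|^2\le60\Delta$ for all $n\le\infty$.

**Step 2: the excess mass.** Let $D=\{h=0\}\cup\{\Phi_\infty=2\}$. Step 1 gives $\pi(D)\le\min\{1/2,60\Delta\}$. On $\{h>0\}$, excess remains only where the capacity $2$ has been reached, so every $e_j$ is carried by $D$. Thus $e_0\le\gamma|_D$ and $e_j\le(e_{j-1}K)|_D$. By Lemma A.1,

$$\sum_{j\ge0}|e_j|\le61\Lambda\Delta. \tag{12}$$

For $N=\lfloor M/2\rfloor$, monotonicity then gives $|e_N|\le122\Lambda\Delta/M$.

**Step 3: the law at time $M$.** By reversibility, $\gamma K^M=G\pi+e_NK^{M-N}$, where

$$G=\sum_{j=0}^NK^{M-j}\varphi_j=K^M\Phi_N+\sum_{i=1}^NK^{M-i}(I-K)(\Phi_N-\Phi_{i-1}).$$

Each operator $K^{M-i}(I-K)$ in the last sum has norm at most $2/M$. By (11) and (12), the squared norm of that sum is at most

$$\frac{4}{M^2}\,N\sum_{i\ge1}2|e_{i-1}|\le\frac{C\Lambda\Delta}M .$$

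Lemma A.2, applied to $\Phi_N-\pi(\Phi_N)$, gives $\|K^M\Phi_N-1\|^2\le C\Lambda\Delta/M+|e_N|^2$. Since $|e_N|\le1$, we conclude that

$$H^2(\pi,\gamma K^M)\le2H^2(\pi,G\pi)+2H^2(G\pi,\gamma K^M)\le2\|G-1\|^2+2|e_N|\le\frac{C\Lambda\Delta}M .\qquad\square$$

### A.3 Proof of Theorem 4.2

Put

$$Y_t=h_t^\theta(x_t),\qquad S_t=\big(\sqrt{\bar h_t(x_t)}-\sqrt{Y_t}\big)^2\in[0,1],\qquad S=\sum_{t=0}^TS_t .$$

Let $\omega(y)=\min\{1,y^{-\nu}/M\}$, where $\nu=1/\kappa$. For $M=\infty$, take $\omega=0$.

**Step 1: kernel error.** If $Z^\theta<Z/4$, then $\varepsilon^2\ge(\sqrt Z-\sqrt{Z^\theta})^2\ge Z/4$, and (3) is trivial. So assume $Z^\theta\ge Z/4$. By (F4) and $w\le1$,

$$H^2(\tilde P,\check P)\le4\varepsilon^2/Z. \tag{13}$$

**Step 2: one transition.** Fix $x_{t+1}$ with $y=Y_{t+1}>0$, and let $z=\gamma_t(\bar h_t)$. We claim that

$$y\,H^2(\check\pi_t,\hat\pi_t)\le24\,\gamma_t(S_t)+C_\lambda\,\omega(y)\,\mathbb E_{\gamma_t}\big(\sqrt{Y_t}-\sqrt y\big)^2. \tag{14}$$

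If $z<y/4$, then $\gamma_t(S_t)\ge(\sqrt y-\sqrt z)^2\ge y/4$, and (14) follows from $H^2\le2$.

Otherwise, Proposition 4.3 and data processing give $H^2(\pi_t,\hat\pi_t)\le\sigma H^2(\pi_t,\gamma_t)$ with $\sigma=\min\{1,C_\lambda\omega(y)\}$. Two applications of the triangle inequality yield

$$H^2(\check\pi_t,\hat\pi_t)\le6H^2(\check\pi_t,\pi_t)+4\sigma H^2(\check\pi_t,\gamma_t).$$

By (F4), $yH^2(\check\pi_t,\pi_t)\le4\gamma_t(S_t)$. Also $yH^2(\check\pi_t,\gamma_t)=\mathbb E_{\gamma_t}(\sqrt{Y_t}-\sqrt y)^2$. This proves (14).

**Step 3: summing the mixing errors.** Define the concave function

$$\Psi(y)=\int_0^\infty\min\{y,s\}\frac{\omega(s)}s\,ds,\qquad0\le\Psi\le\int_0^\infty\omega(s)\,ds=\frac\nu{\nu-1}M^{-\kappa}.$$

It satisfies $\Psi''(s)=-\omega(s)/s$. For $y>0$ and $y'\ge0$,

$$\Psi(y)+\Psi'(y)(y'-y)-\Psi(y')=\int_y^{y'}(y'-s)\frac{\omega(s)}s\,ds\ge2^{-\nu-2}\omega(y)\big(\sqrt{y'}-\sqrt y\big)^2. \tag{15}$$

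To check the inequality for $y'\le y$, note that $\omega(s)/s$ is nonincreasing, so the integral is at least $\omega(y)(y-y')^2/(2y)$. For $y'>y$, restrict the integral to $s\le2y$, where $\omega(s)/s\ge2^{-\nu-1}\omega(y)/y$. The result is at least $2^{-\nu-2}\omega(y)\min\{(y'-y)^2/y,\;y'-y\}$. Both bounds imply (15).

Apply (15) along the martingale $(Y_t)$, which stays at zero once it reaches zero. The linear terms have conditional mean zero and the remaining terms telescope. Therefore

$$\sum_{t=0}^T\mathbb E_{P^\theta}\Big[\omega(Y_{t+1})\big(\sqrt{Y_t}-\sqrt{Y_{t+1}}\big)^2\Big]\le2^{\nu+2}\Psi(Z^\theta)\le C_\lambda M^{-\kappa}. \tag{16}$$

**Step 4: summing the potential errors.** The errors $\zeta_t$ are measured under $P$, whereas (14) will be averaged under $P^\theta$. We stop the sum so that the change of measure is paid for only once. The triangle inequality in $L^2$ gives

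$$\mathbb E_{P^\theta}[S\wedge2]\le2\,\mathbb E_P[S\wedge2]+4H^2(P,P^\theta)\le2\sum_t\zeta_t^2+4\varepsilon^2=:\Gamma .$$

Call step $t$ *active* if $\sum_{s>t}S_s\le1$. This event is determined by $x_{t+1:T}$, and $\sum_{t\text{ active}}S_t\le S\wedge2$. Let $P^\circ$ be the path law that uses $\hat\pi_t$ at active steps and $\check\pi_t$ at the others.

Under $\check P$, the history $x_{t+1:T}$ has density $Y_{t+1}/Z^\theta$ with respect to its law under $P^\theta$. So (F3), (14) and (16) give

$$H^2(\check P,P^\circ)\le\frac7{Z^\theta}\,\mathbb E_{P^\theta}\sum_{t\text{ active}}Y_{t+1}H^2(\check\pi_t,\hat\pi_t)\le\frac7{Z^\theta}\big(24\Gamma+C_\lambda M^{-\kappa}\big). \tag{17}$$

On $\{S\le1\}$ every step is active, so $P^\circ$ and $\hat P$ agree on that event. In particular, they give the same mass to $\{S>1\}$. Hence

$$H^2(P^\circ,\hat P)\le2P^\circ(S>1)\le4\check P(S>1)+4H^2(\check P,P^\circ)\le\frac{4\Gamma}{Z^\theta}+4H^2(\check P,P^\circ). \tag{18}$$

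**Conclusion.** Combine (13), (17) and (18) by the triangle inequality, and use $Z^\theta\ge Z/4$. $\square$

### A.4 Proofs of Theorem 4.4 and Remark 4.5

The upper bound in Theorem 4.4(a) is a special case of Theorem 4.2. For the lower bounds, consider the *greedy chain* on $\mathbb R$. It starts from $\mathcal N(0,1)$, makes pCN proposals, and accepts exactly those that move to the right. Given $s>0$, we say that it *escapes* if its starting point or one of its proposals is at most $-s$. Let $\bar\Phi$ be the standard Gaussian upper tail.

**Lemma A.3.** *For every $M\ge1$ there is $s>0$ such that, with probability at least $1/4$, the greedy chain does not escape within $M$ steps. Moreover, $\bar\Phi(s)\ge c$ if $\rho\ge1/2$, and $\bar\Phi(s)\ge c_\lambda M^{-\kappa}/\log(2M)$ if $\rho<1/2$.*

*Proof.* For $u\ge9$, set $s=u+(\log u)/u$. Define increasing levels by $r_0=0$ and $r_{i+1}=2\rho r_i+u$. The chain starts above $r_0$ with probability $1/2$.

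From any state at least $r_i$, a proposal exceeds $r_{i+1}$ with probability at least $\bar\Phi((u+\rho r_i)/\lambda)$. It causes an escape with probability at most $\bar\Phi((s+\rho r_i)/\lambda)$. Once the chain has reached $r_i$, the probability that it escapes before reaching $r_{i+1}$ is therefore at most the ratio of these two numbers. Since $\bar\Phi(a+a')\le e^{-aa'}\bar\Phi(a)$ for $a,a'\ge0$, that ratio is at most

$$u^{-1-\rho r_i/u}. \tag{19}$$

If $\rho\ge1/2$, take $u=9$. Then $r_i\ge iu\to\infty$, and the bounds (19) sum to at most $\sum_{i\ge0}9^{-1-i/2}=1/6$. With probability at least $5/12$, the chain never escapes.

If $\rho<1/2$, then $r_i=u(1-(2\rho)^i)/(1-2\rho)$. Let $n$ be the least nonnegative integer with $\rho u(2\rho)^n/(1-2\rho)\le(\log u)/u$. Then $n\le C_\lambda\log u$ and

$$\frac{s+\rho r_n}\lambda\ge\frac{u(1-\rho)}{\lambda(1-2\rho)}=\frac u{\sqrt\kappa}.$$

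Given a positive starting point, the probability of an escape within $M$ steps is thus at most $n/u+Me^{-u^2/(2\kappa)}$. Choose $u=\max\{u_\lambda,\sqrt{2\kappa\log(4M)}\}$, where $u_\lambda\ge9$ is large enough that $n/u\le1/4$ for all $u\ge u_\lambda$. The conditional escape probability is then at most $1/2$. Finally,

$$\bar\Phi(s)\ge c\,e^{-s^2/2}/s\ge c\,u^{-2}e^{-u^2/2}\ge c_\lambda M^{-\kappa}/\log(2M).\qquad\square$$

*Proof of Theorem 4.4.* **Step 1: the instance.** Take $s$ from Lemma A.3 and put $z=\bar\Phi(s)$. Let $x_1\sim\mathcal N(0,I_2)$, and fix a set $G$ of probability $Z_0$. For a large parameter $\ell$, let $x_0=(y,y')$ have identity covariance given $x_1$. Its mean is $(0,\ell)$ if $x_1\in G$ and $(0,-\ell)$ otherwise. Define

$$E_1=\{y\le-s,\ y'<0\},\qquad E_2=\{y>-s,\ y'<0\},\qquad\beta R=-\ell\,(1+e^{-y})\mathbf 1_{E_2}.$$

This reward is bounded for each $\ell$. As $\ell\to\infty$, we have $Z\to Z_0+(1-Z_0)z>Z_0$, so the instance is admissible for large $\ell$. Also $\tilde p_0(E_2)\to0$ and

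$$\tilde p_0(E_1)\to m:=\frac{(1-Z_0)z}{Z_0+(1-Z_0)z}\ge\frac13\min\{1,z/Z_0\}.$$

**Step 2: the sampler.** Keep $M$ fixed. In the last diffusion step, every proposed residual is bounded by the sum of the norms of $M+1$ standard Gaussian vectors. So, with probability tending to one, $y'$ has the sign of its mean throughout that step.

Within $E_2$, a proposal that increases $y$ is always accepted. Any fixed proposal that decreases $y$ is accepted with probability tending to zero. Given $x_1\notin G$, the first coordinate can therefore be coupled to the greedy chain until it escapes or $M$ steps have passed, with failure probability $o(1)$ by dominated convergence.

Let $q$ be the probability that the sampler selects $x_1\notin G$. For large $\ell$, Lemma A.3 gives $\hat p_0(E_2)\ge q/5$, while $\hat p_0(E_1)\le q+o(1)$.

**Conclusion.** Pass to a subsequence along which $q\to q_*$. By data processing,

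$$\liminf_{\ell\to\infty}H^2(\tilde p_0,\hat p_0)\ge\frac{q_*}5+\big(\sqrt m-\sqrt{q_*}\big)_+^2\ge\frac m{20}.$$

The last inequality follows by considering $q_*\ge m/4$ and $q_*<m/4$ separately. The bounds on $z$ in Lemma A.3 now give both (a) and (b). $\square$

*Proof of Remark 4.5.* Take $M=\infty$ and $0<\alpha\le Z_0\le1/2$.

For the potential term, let $T=0$, and choose disjoint sets $A$ and $A'$ of Gaussian measures $Z_0$ and $\alpha$. Let $w=\mathbf 1_A$ and $\bar h_0=\mathbf 1_{A\cup A'}$. Then $Z=Z_0$, $\varepsilon=0$ and $\zeta_0^2=\alpha$, while

$$H^2(\tilde p_0,\hat p_0)\ge\hat p_0(A')\ge\alpha/(2Z_0).$$

For the score term, let $P^\theta$ be the chain from Step 1 above. Let $w=\mathbf 1_{y'>0}$ and $\bar h_t=h_t^\theta$. Let $P$ differ from $P^\theta$ only in having mean $(a,\ell)$ on $G$, where $Z_0a^2/2=\alpha$. Then $D_{\rm KL}(P\|P^\theta)=\alpha$, and $Z\to Z_0$ as $\ell\to\infty$. The coordinate $y$ has law $\mathcal N(0,1)$ under $\hat p_0$, while its law under $\tilde p_0$ tends to $\mathcal N(a,1)$ in total variation. Hence

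$$\liminf_{\ell\to\infty}H^2(\tilde p_0,\hat p_0)\ge2\big(1-e^{-a^2/8}\big)\ge c\,\alpha/Z_0.\qquad\square$$
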